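# First-Order Rewritability of Guarded Negation Fixpoint Queries over Databases Is 2ExpTime-Complete and Coincides with AC⁰ Data Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a query in guarded negation fixpoint logic (GNFP) has a first-order (FO) rewriting. This logic expresses the Boolean frontier-guarded ontology-mediated queries and adds negation and nested recursion, so rewritability is no longer a matter of boundedness. We prove that FO-rewritability is 2ExpTime-complete, both over finite databases and over arbitrary instances. For guarded fixpoint sentences of any fixed width at least two, it is ExpTime-complete. We also prove that, over finite databases, a GNFP query is FO-rewritable exactly when its data complexity is in non-uniform AC⁰, and that allowing counting quantifiers in the rewriting gains nothing. These results rest on a semantic characterization of FO-rewritability by a cut-and-paste property.

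## 1 Introduction

Rewriting is the usual way of running an ontology-mediated query (OMQ) on an ordinary relational system. The ontology is compiled into the query, and the result, ideally a first-order query, is handed to the database engine. Recursion can make this impossible, so one wants to recognize the queries for which it works. Barceló et al. [2018] did this for frontier-guarded existential rules and found the problem 2ExpTime-complete.

Their argument needs preservation under homomorphisms, which turns rewritability into a bound on the height of derivations. This fails once a query may ask that something is *not* derivable: an unbounded recursion can then define a first-order query (Example 1). The standard logic combining guarded recursion with negation is GNFP [Bárány et al., 2015]. It expresses the sentences of guarded fixpoint logic (GFP), stratified Datalog with guarded negation [Bárány et al., 2012], and Boolean frontier-guarded OMQs [Bárány et al., 2018]. We ask: *how hard is it to recognize the FO-rewritable GNFP queries, and would counting, order or arithmetic in the target language make more of them rewritable?*

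Boundedness is decidable for expressive guarded logics [Blumensath et al., 2014; Benedikt et al., 2015], but with negation it is a different question. Otto [1999] decided FO-definability for the modal μ-calculus; see also [Jung and Kołodziejski, 2025]. There, a first-order property depends only on a bounded prefix of a tree. Benedikt et al. [2019] decide definability of one guarded fixpoint logic in another, over arbitrary structures. For OMQs based on $\mathcal{EL}$, AC⁰ data complexity is known to coincide with FO-rewritability [Lutz and Sabellek, 2019].

Our starting point is an observation of Barceló et al.: with ternary relations, a guarded query can be Gaifman local without being FO-rewritable. We show that locality becomes the right criterion once a few elements may be excluded from the measurement of distance. We proceed as follows.

▶ In Section 3, we characterize FO-rewritability for all queries that are invariant under guarded bisimulation and have a finite-state composition property. Over databases, the characterization shows that such a query is FO-rewritable if it is in AC⁰ or definable with counting.

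▶ In Section 4, we make the characterization effective for GFP, reducing rewritability to one satisfiability test. No cost automata are needed.

▶ In Section 5, we transfer the results to GNFP. FO-rewritability is 2ExpTime-complete over databases and over arbitrary instances. Over databases it coincides with membership in AC⁰.

Our cut-and-paste property descends from the swap conditions for words [Thérien and Weiss, 1985] and trees [Benedikt and Segoufin, 2009]. Applying locality after deleting a few elements goes back to Ajtai and Gurevich [1994].

## 2 Preliminaries

**Instances and queries.** A *schema* is a finite set of relation symbols of positive arity. An *instance* is a set of facts, and a *database* is a finite instance. Quantifiers range over the active domain, and distances are taken in the Gaifman graph. A set is *guarded* if it is empty or its elements occur together in a fact. A *guarded tuple* lists a non-empty guarded set without repetition.

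Throughout, $\mathcal K$ is either the class of all databases or the class of all instances. Instances belong to $\mathcal K$ unless stated otherwise. A *query* is an isomorphism-invariant map from the instances in $\mathcal K$ over some schema to $\{0,1\}$.

**Guarded logics.** The guarded fragment GF allows only quantification $\exists\bar y\,(\alpha\wedge\psi)$ and its dual, where the *guard* $\alpha$ contains all free variables of $\psi$. A guard is a relational atom or $x=x$. GFP adds least and greatest fixpoints without first-order parameters; fixpoint variables are never guards. The size $|\varphi|$ includes the schema. The *width* of $\varphi$ is the least bound on the arities and on the number of free variables of each subformula.

GNFP has conjunction, disjunction, unrestricted existential quantification, guarded negation $\alpha\wedge\neg\psi$, and guarded least fixpoints [Bárány et al., 2015].

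**Bisimulation.** Two instances are *bisimilar* if there is a non-empty back-and-forth system of partial isomorphisms between their guarded sets. A query is *invariant* if it agrees on bisimilar instances.

A *cover* of $D$ is an instance $E$ with a homomorphism $\pi\colon E\to D$ that is injective on each fact and has the *lifting property*: if $Y$ is guarded in $E$ and a fact $\beta$ of $D$ contains $\pi(Y)$, then some fact of $E$ that maps to $\beta$ contains $Y$. A cover of $D$ is bisimilar to $D$. We use four known results.

- **(G1)** GFP sentences are invariant.
- **(G2)** Every satisfiable GF sentence has a finite model [Grädel, 1999].
- **(G3)** An invariant query that is FO-definable on $\mathcal K$ is GF-definable on $\mathcal K$ [Andréka et al., 1998; Otto, 2012].
- **(G4)** Satisfiability in $\mathcal K$ of a GFP sentence of size $s$ and width $w$ is decidable in time $2^{\mathrm{poly}(s\,(2w)^w)}$ [Grädel and Walukiewicz, 1999; Bárány and Bojańczyk, 2012].

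**First-order rewritability.** A query is *FO-rewritable* if an FO sentence defines it on $\mathcal K$. For a logic $\mathsf L$, we study the following problem.

> PROBLEM: $\mathsf{FORew}_{\mathcal K}(\mathsf L)$
> INPUT: A sentence $\varphi\in\mathsf L$.
> QUESTION: Is $\varphi$ FO-rewritable on $\mathcal K$?

A formula $\varphi(\bar x)$ is handled by relativizing it to the active domain of its schema and passing to $\exists\bar x\,(A(\bar x)\wedge\varphi)$, with $A$ fresh.

We consider two more liberal targets over databases. A query is *in AC⁰* if it is computed by a non-uniform family of constant-depth, polynomial-size circuits with unbounded fan-in. The $N$-th circuit has one input for each possible fact over $\{1,\dots,N\}$. This includes FO with order and arbitrary arithmetic.

In each round of the *bijective game*, Duplicator offers a bijection between two active domains and Spoiler picks a pair from it. Duplicator wins if the chosen pairs form a partial isomorphism. A query is *counting-definable* if, for some $q$, it agrees on any two databases on which Duplicator wins $q$ rounds. This includes FO with counting quantifiers, or with any unary generalized quantifiers [Hella, 1996].

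*Example 1.* Consider the stratified program
$$A(x)\to T(x),\qquad E(x,y),T(x)\to T(y),\qquad E(x,y),T(y),\neg A(y)\to\mathit{goal}.$$
Its recursion is unbounded, yet it is equivalent to $\exists xy\,(E(x,y)\wedge A(x)\wedge\neg A(y))$. ∎

## 3 Semantic Characterization

**Gluing.** A *$j$-pointed instance* is an instance with a *root*, a tuple of $j\ge0$ distinct elements that need not occur in any fact. Let $C$ be an instance, $(\bar c_x)_x$ a family of repetition-free tuples, and $(A_x)_x$ pointed instances with roots of matching lengths. Then $C[A_x]_x$ is the union of $C$ with copies of the $A_x$ whose roots are the $\bar c_x$ and whose other elements are fresh. Over databases, the family is finite. Gluing with $j=0$ is disjoint union, written $\sqcup$.

Gluing further copies of a piece at the same tuple yields a cover. Hence *invariant queries ignore duplicates*.

A query $f$ is *compositional* if, for each $j$, the $j$-pointed instances fall into finitely many *fine classes* such that $f(C[A_x]_x)=f(C[B_x]_x)$ whenever $A_x$ and $B_x$ have the same fine class for all $x$.

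**Walls.** For a finite set $P$, let $D\oplus_P D'$ be the union of $D$ and $D'$ after their elements outside $P$ are renamed apart. The two copies are its *sheets*.

A *wall of thickness* $r\ge1$ consists of a finite set $P$ of *parameters*, five instances $W,L_1,L_2,R_1,R_2$, and a *height* in $\{0,\dots,r\}$ for each element outside $P$. We require that

- heights within a fact of $W$ differ by at most one;
- all heights in $L_1$ and $L_2$ are $0$;
- all heights in $R_1$ and $R_2$ are $r$.

Put $D_{ij}=L_i\cup W\cup R_j$. The *straight* and *crossed* instances of the wall are
$$X=D_{11}\oplus_P D_{22},\qquad Y=D_{12}\oplus_P D_{21}.$$
A query $f$ is *$(k,r)$-stable* if $f(X)=f(Y)$ for every wall of thickness $r$ with at most $k$ parameters. Capping the heights shows that it is then $(k,r')$-stable for all $r'\ge r$.

**Theorem 1.** *Let $f$ be an invariant, compositional query over a schema of arity at most $m$, and let $k=m(m+1)/2$. The following are equivalent:*

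1. *$f$ is FO-rewritable.*
2. *$f$ is $(k,r)$-stable for some $r$.*

*If $\mathcal K$ is the class of databases, they are also equivalent to each of:*

3. *$f$ is counting-definable.*
4. *$f$ is in AC⁰.*

The main implication is (2) ⇒ (1), proved by induction on the arity. The facts that meet a given tuple have lower arity once that tuple is treated as parameters. By induction, FO can therefore check that a labeling of tuples by Myhill–Nerode types is locally consistent. Stability implies that a consistent labeling is unique, and that one exists exactly when adding the instance as a disjoint component never changes the answer. Beth's theorem then removes the labels. The next example shows that parameters are needed.

*Example 2.* Barceló et al. consider the rules $S(x,y,z),A(z)\to R(x,z)$ and $S(x,y,z),R(x,z)\to R(x,y)$, with the query $\exists xyz\,(S(x,y,z)\wedge R(x,z)\wedge B(y))$. A derivation uses only neighbors of the value of $x$, so this OMQ is $(0,3)$-stable.

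Now take $P=\{c\}$ and $W=\{S(c,a_i,a_{i-1})\mid 1\le i\le r\}$, with $a_i$ of height $i$. Let $L_1=\{A(a_0)\}$, $R_1=\{B(a_r)\}$ and $L_2=R_2=\emptyset$. The OMQ holds in $X$ and fails in $Y$, so it is not $(1,r)$-stable for any $r$. ∎

## 4 Reduction to Satisfiability

To apply Theorem 1 to GFP, we need compositionality and a bound on $r$. Both come from summaries of strategies, in the spirit of the annotations of Vardi [1998].

**Lemma 2.** *Let $\varphi$ be a GFP sentence of width $w$. For each $j$ there is a family of at most $2^{\mathrm{poly}(|\varphi|(j+1)^w)}$ classes of $j$-pointed instances, called profiles, such that:*

- **(P1)** *Every $0$-pointed instance lies in a profile on which $\varphi$ is constant.*
- **(P2)** *Suppose $(C[A_x]_x,\bar c)$ lies in a profile $p$, and $\bar c$ contains no fresh element of a glued copy. Then there are profiles $p_x\ni A_x$ such that $(C[B_x]_x,\bar c)\in p$ whenever $B_x\in p_x$ for all $x$.*

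Thus $\varphi$ is compositional: put two pointed instances in the same fine class if they lie in the same profiles.

**A refined semantic characterization.** There may be exponentially more fine classes than profiles. We avoid this extra exponential by pumping on quadruples of profiles.

**Theorem 3.** *Let $\varphi$ be a GFP sentence of width $w$, and let $k=w(w+1)/2$. Let $\ell=g(|\varphi|(k+w+1)^w)$, for a suitable fixed polynomial $g$. The following are equivalent:*

1. *$\varphi$ is FO-rewritable.*
2. *$\varphi$ is $(k,2^\ell-1)$-stable.*

**Devising the sentence.** Heights can be stored in binary, so a short sentence describes the walls that refute stability.

**Lemma 4.** *Given a GFP sentence $\varphi$ of width $w$, and $k,\ell$ in unary, one can construct in polynomial time a GFP sentence of width $O(k+w)$ that has a model in $\mathcal K$ iff $\varphi$ is not $(k,2^\ell-1)$-stable.*

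Theorem 3, Lemma 4 and (G4) give:

**Corollary 5.** *$\mathsf{FORew}_{\mathcal K}(\mathrm{GFP})$ is decidable in time $2^{\mathrm{poly}(|\varphi|)\cdot2^{\mathrm{poly}(w)}}$, where $w$ is the width of $\varphi$.*

## 5 Guarded Negation

We can now state the main result.

**Theorem 6.**

- *For both choices of $\mathcal K$, the problems $\mathsf{FORew}_{\mathcal K}(\mathrm{GNFP})$ and $\mathsf{FORew}_{\mathcal K}(\mathrm{GFP})$ are 2ExpTime-complete. The latter is ExpTime-complete for every fixed width bound $w\ge2$.*
- *Over databases, a GNFP query is FO-rewritable iff it is counting-definable iff it is in AC⁰.*

The second item, and decidability, carry over to every language that translates effectively into GNFP, such as stratified Datalog with guarded negation. The time bound refers to the size of the GNFP sentence.

**Lower bounds.** Satisfiability of GF sentences with relational guards is 2ExpTime-hard, and ExpTime-hard at width two [Grädel, 1999]. Such sentences translate into GNFP in polynomial time [Bárány et al., 2015].

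Given such a sentence $\psi$, let $\rho$ say that an $E$-path leads from $A$ to $B$, using fresh symbols. If $\psi$ is unsatisfiable, then $\psi\wedge\rho$ is FO-rewritable. Otherwise $\psi$ has a finite model $J$. Take the wall without parameters in which $W$ is an $E$-path $a_0,\dots,a_r$, $L_1=\{A(a_0)\}\sqcup J$, $R_1=\{B(a_r)\}$ and $L_2=R_2=\emptyset$. For every $r$, it refutes the stability of $\psi\wedge\rho$, which is therefore not FO-rewritable.

**Upper bounds and collapse.** We combine treeification [Bárány et al., 2015] with a first-order definable version of the covers of Rosati [2011] and Bárány et al. [2014]. In an *FO interpretation*, the new elements are tuples of old elements, each marked with one of finitely many tags.

**Lemma 7.** *From a GNFP sentence $\varphi$ one can compute in exponential time a GFP sentence $\eta$ of polynomial width such that each of the two queries is the composition of the other with an FO interpretation.*

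Composition with an FO interpretation preserves FO-rewritability and membership in AC⁰. It also preserves counting-definability, since $d$ rounds of the bijective game yield a bijection between $d$-tuples. Theorem 6 now follows by applying Corollary 5 and Theorem 1 to $\eta$.

## 6 Future Work

When a rewriting exists, it can be found by enumerating GF sentences and testing their equivalence with $\eta$. Our proof gives no elementary bound on its size, and we leave that question open. We also leave open whether every GNFP query outside AC⁰ is hard for logarithmic space.

# Appendix

## A Proofs for Section 3

### A.1 Necessity of stability

**Lemma 8.** *For every wall of thickness $r\ge2^{q+1}-1$, with any number of parameters, Duplicator wins $q$ rounds of the bijective game on $X$ and $Y$.*

*Proof.* In both instances, call the sheet containing $L_i$ sheet $i$. For $1\le t\le r$, let $\beta_t$ fix the parameters and the elements of height below $t$, and send every other element to its counterpart in the other sheet. This is a bijection between the active domains. It is a partial isomorphism on every set with no element of height $t$.

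Duplicator maintains an interval $I$, initially $\{1,\dots,r\}$, such that no chosen element has its height in $I$ and every $\beta_t$ with $t\in I$ contains the chosen pairs. She offers $\beta_t$ for a median $t$ of $I$. If Spoiler picks an element of height at least $t$, she keeps the part of $I$ below $t$. Otherwise she keeps the part above $t$. After $q$ rounds, $I$ is still non-empty. ∎

For AC⁰ we use a lower bound of Beame et al. [1998], which strengthens one of Ajtai [1989]: *if $r(n)\le\log n$ tends to infinity, then no AC⁰ family decides, given $r(n)$ permutations of $\{1,\dots,n\}$ as Boolean matrices, whether their product fixes $1$.* The reduction below resembles the one used by Anderson et al. [2012] to derive locality from the parity lower bound.

**Lemma 9.** *An invariant query $f$ on databases that is in AC⁰ is, for some $r$, $(k,r)$-stable for all $k$.*

*Proof.* Suppose that, for every $r$, some wall of thickness $r$ has $f(X)\ne f(Y)$. Exchanging $R_1$ and $R_2$ if necessary, we may assume $f(X)\ne f(X\oplus_PY)$.

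Given permutations $\pi_1,\dots,\pi_r$ of $\{1,\dots,n\}$, build a database with $n$ indexed copies of each element outside $P$, as follows.

- A fact of $W$ involving both heights $t-1$ and $t$ is copied for each pair with $\pi_t(i)=j$. Its lower elements get index $i$ and its upper elements get index $j$.
- Every other fact of $W$ is copied once for each index.
- $L_1$ and $R_1$ are copied with index $1$, and $L_2$ and $R_2$ with every other index.
- A separate copy of $X$ is added, sharing only $P$.

Each possible fact is determined by a constant or by one input bit. Following the indices along the permutations splits the database into $X$ and $n$ further sheets. If the product fixes $1$, these sheets are copies of $D_{11}$ and $D_{22}$, so the value is $f(X)$. Otherwise they are $D_{12}$, $D_{21}$ and copies of $D_{22}$, so the value is $f(X\oplus_PY)$.

Let $r(n)\le\log n$ tend to infinity so slowly that, for large $n$, the chosen wall has at most $n$ elements. The database then has $O(n^2)$ elements, contradicting the lower bound. ∎

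### A.2 Derived queries

A *gadget map* $\Gamma$ with parameter tuple $\bar p$ sends instances over a source schema to instances over a target schema. It is specified by an instance $G_0$ rooted at $\bar p$ and, for each source symbol $T$, an instance $G_T$ rooted at $\bar p\bar x$, where $|\bar x|$ is the arity of $T$. For $D$ disjoint from $\bar p$, we obtain $\Gamma(D)$ from $G_0$ by gluing $G_T$ at $\bar p\bar a$ for every fact $T(\bar a)\in D$ without repeated elements. We write $\Gamma_0$ for the same map with $G_0$ empty, and call $f\circ\Gamma$ a *derived query* of $f$.

**Lemma 10.** *If $f$ is invariant and compositional, so is $f\circ\Gamma$. If $f$ is also $(k+|\bar p|,r)$-stable, then $f\circ\Gamma$ is $(k,r)$-stable.*

*Proof.* A bisimulation between $D$ and $D'$ extends to one between $\Gamma(D)$ and $\Gamma(D')$: use the identity on $G_0$ and $\bar p$, and the natural isomorphisms between the gadgets of corresponding facts.

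For compositionality, classify $(A,\bar a)$ by the fine class of $(\Gamma_0(A),\bar p\bar a)$. The instances $\Gamma(C[A_x]_x)$ and $\Gamma(C)[\Gamma_0(A_x)]_x$ differ only by duplicate gadgets.

For stability, apply $\Gamma_0$ separately to the five parts of a wall, add $G_0$ to $L_1$, and add $\bar p$ to the parameters. New elements of the $L_i$ get height $0$, and those of the $R_i$ get height $r$. New elements in the gadget of a fact of $W$ all get one of the heights occurring in that fact, or $0$ if there is none. The result is a wall whose straight and crossed instances are $\Gamma(X)$ and $\Gamma(Y)$, up to duplicate gadgets. ∎

Every fact not contained in $\bar p$ can be written uniquely as $\alpha(\bar p,\bar b)$, where $\bar b$ lists its elements outside $\bar p$ in order of first occurrence. We call $\alpha(\bar p,\bar x)$ its *pattern*. The *code* of an instance over $\bar p$ has one symbol $T_\alpha$ per pattern and contains $T_\alpha(\bar b)$ for each such fact. Decoding is a gadget map.

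### A.3 Types and stars

In Sections A.3 and A.4, $f$ is a query over a schema of arity at most $m$ that satisfies:

> **(H)** $f$ is invariant, compositional and $(0,r)$-stable. Every derived query of $f$ with at most $m$ parameters, over a schema of arity less than $m$, is FO-rewritable.

Two $j$-pointed instances $A,B$ have the same *type*, written $A\equiv B$, if $f(C[A])=f(C[B])$ for every instance $C$ and every tuple at which they may be glued. For each $j$ there are finitely many types, since fine classes refine types. Replacing one glued piece by another of the same type preserves the type of the whole.

An instance $D$ is *neutral* if $f(C\sqcup D)=f(C)$ for all $C$. The type of a pointed instance determines whether it is neutral, so we may speak of neutral types. Two observations will be used.

- **(N1)** If $D\sqcup D'$ is neutral, so is $D$. Indeed, $f(C\sqcup D)=f(C\sqcup D\sqcup D\sqcup D')=f(C\sqcup D\sqcup D')=f(C)$.
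- **(N2)** A disjoint union of neutral instances that lies in $\mathcal K$ is neutral. This is clear for finite unions. For an infinite union, replace all members of each fine class by one of them, and remove duplicates.

A *star* is a pointed instance whose root has length between $1$ and $m$ and meets every fact. Its *ports* are its guarded tuples that avoid the root. They have length less than $m$. A *labeling* $\lambda$ assigns to each port a type of the same length. We represent it by one predicate per type.

**Lemma 11.**

(a) *If an instance of type $\lambda(\bar b)$ is glued at each port $\bar b$ of a star $Z$, the type of the result depends only on $Z$ and $\lambda$. We denote it by $Z\langle\lambda\rangle$.*

(b) *For each type $s$ there is an FO sentence $\theta_s$, with constants for the root, that holds in a labeled star $(Z,\lambda)$ from $\mathcal K$ iff $Z\langle\lambda\rangle=s$.*

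(c) *Suppose a star, possibly outside $\mathcal K$, has labelings $\lambda,\lambda'$ satisfying $\theta_s,\theta_{s'}$ respectively. Then so does a finite star, using only pairs of labels $(\lambda(\bar b),\lambda'(\bar b))$ that occur in the given one.*

*Proof.* We first use fine classes as labels. Then (a) follows from compositionality.

For (b), fix the set $Z_0$ of facts contained in the root; there are finitely many choices. Represent the rest of the star by its code over the root, together with the label predicates. Every pattern that occurs contains a root element, so this schema has arity less than $m$.

For a context $C$, consider the gadget map with $G_0=C[Z_0]$ that decodes the patterns and replaces each label by a fixed member of its fine class. The derived query is FO-rewritable by (H), hence GF-definable by Lemma 10 and (G3). Finitely many contexts distinguish all types. So for each $Z_0$, a GF sentence about the labeled code expresses $Z\langle\lambda\rangle=s$. Let $\theta_s$ test which $Z_0$ applies and evaluate that sentence on the code.

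For (c), use two copies of the label predicates. Conjoin the two GF sentences with the following conditions, all expressible in GF:

- no fact of the code has repeated elements;
- the labeled tuples are exactly the ports;
- each port has exactly one label from each copy, and this pair occurs in the given star.

By (G2), the conjunction has a finite model, which decodes to the required star.

Finally, let $\lambda,\lambda'$ be labelings by fine classes that give the same type at every port. If their results had different types, then by (b) and (c) this would also happen in a finite star. There we can replace the pieces one at a time, a contradiction. So only the types of the labels matter, and we may represent each type by one of its fine classes. ∎

Any two pointed instances with roots of the same length, between $1$ and $m$, are *$0$-twins*. If $Z$ is a star and $A_{\bar b},B_{\bar b}$ are $n$-twins for each port $\bar b$, then $Z[A_{\bar b}]_{\bar b}$ and $Z[B_{\bar b}]_{\bar b}$ are *$(n+1)$-twins*. By induction, $(n+1)$-twins are $n$-twins.

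Thus $n$-twins consist of the same tree of stars, at *levels* $0,\dots,n-1$, and differ only in the *caps* glued at the ports of the last level. The root forms *layer* $0$. The non-root elements of the stars at level $i$ form layer $i+1$.

**Lemma 12.** *If $A,B$ are $r$-twins, then $f(C[A]\sqcup B)=f(C[B]\sqcup A)$ for every context $C$. In particular, neutral $r$-twins have the same type.*

*Proof.* Take the wall without parameters in which $W$ is the common tree of stars, with layers as heights. Let $R_1$ and $R_2$ consist of the caps of $A$ and of $B$, and let $L_1=C$ and $L_2=\emptyset$. Its straight and crossed instances are the two in the statement. ∎

### A.4 Consistent labelings

For a guarded tuple $\bar a$ of $D$, let $\mathrm{St}(D,\bar a)$ be the star with root $\bar a$ consisting of all facts of $D$ that meet $\bar a$. A *consistent labeling* of $D$ assigns a neutral type $\lambda(\bar a)$ to each guarded tuple so that
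$$\lambda(\bar a)=\mathrm{St}(D,\bar a)\langle\lambda\rangle .$$

The *unfolding* of $D$ from $\bar a$ starts with $\mathrm{St}(D,\bar a)$. At every port of every star, it glues a copy of $\mathrm{St}(D,\bar b)$, where $\bar b$ is the tuple of $D$ that the port copies. Let $U_n(D,\bar a)$ consist of its first $n$ levels, capped with the pointed instances $(D,\bar b)$.

The projections of the unfolding and of $U_n(D,\bar a)$ to $D$ have the lifting property for non-empty guarded sets. Indeed, if such a set lies in a star and meets its root, the required fact is in that star. If it lies in a star and avoids its root, it is enumerated by a port, and the required fact is in the piece glued there. A set inside a cap is handled within the cap. It follows that:

- the disjoint union of the unfoldings from all guarded tuples covers $D$;
- $U_n(D,\bar a)\sqcup D$ covers $D$, so by (N1), $U_n(D,\bar a)$ is neutral whenever $D$ is.

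**Lemma 13.**

(a) *An instance $D$ with a consistent labeling is neutral.*

(b) *Suppose neutral $n$-twins always have the same type. Suppose also that, for each guarded tuple $\bar a$ of $D$, there is a neutral $N_{\bar a}$ such that every element within distance $n$ of $\bar a$ in $D$ occurs in the same facts in $D$ and in $N_{\bar a}$. Then $D$ has a consistent labeling.*

*Proof.* (a) Let $E$ be the disjoint union of the unfoldings of $D$ from all guarded tuples. It may be infinite. Put $h=2r+2$.

For $d\ge0$, define $E_d$ as follows. For each star at level $d$ of $E$, take the $h$ levels of the unfolding that start at this star. Cap each last port, a copy of some $\bar b$, with a fixed instance of type $\lambda(\bar b)$. If $d>0$, replace the root of this piece by fresh elements. Let $E_d$ be the union of the pieces.

By consistency and Lemma 11(a), a piece starting at a copy of $\bar a$ has type $\lambda(\bar a)$, so it is neutral. The pieces are pairwise disjoint. For $d>0$, they use elements of $E$ only from layers $d+1,\dots,d+h$. Hence
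$$N_1=\bigcup_{i\ge0}E_{ih}\qquad\text{and}\qquad N_2=\bigcup_{i\ge0}E_{ih+r+1}$$
are disjoint unions of neutral instances.

An element of $E$ that occurs in a fact of the symmetric difference $E\,\triangle\,N_j$ has its layer in $I_j$, where
$$I_1=\{ih,\ ih+1\mid i\ge1\},\qquad I_2=\{0,\dots,r\}\cup\{ih+r+1,\ ih+r+2\mid i\ge0\}.$$
These two sets are at distance $r$. Give an element of layer $t$ the height $\min(r,\mathrm{dist}(t,I_2))$. Give the fresh elements of $N_1$ height $r$, and those of $N_2$ height $0$. Then
$$W=E\cap N_1\cap N_2,\quad L_1=E\setminus N_2,\quad L_2=N_2\setminus E,\quad R_1=N_1\setminus E,\quad R_2=E\setminus N_1$$
is a wall without parameters. No fact of $E$ is missing from both $N_1$ and $N_2$, so $D_{11}=N_1$, $D_{22}=N_2$ and $D_{12}=E$.

If $\mathcal K$ is the class of all instances, then by (N2) we have a wall in $\mathcal K$ with $D_{11},D_{22}$ neutral and $D_{12}$ bisimilar to $D$.

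If $\mathcal K$ is the class of databases, we obtain such a wall as follows. The pieces are finite and have finitely many isomorphism types, so each $N_j$ is bisimilar to a neutral database. Being a wall of thickness $r$ without parameters is expressible in GF, using five copies of the schema and unary predicates for the heights. Bisimilarity of $D_{ij}$ to a given database $F$ is also expressible with additional predicates: introduce one for each guarded tuple of $F$, holding of the tuples matched with it, and state the back-and-forth conditions. By (G2), there is a finite wall whose $D_{11},D_{22},D_{12}$ are bisimilar to $N_1,N_2,D$.

In either case, add an arbitrary disjoint instance $C$ to $L_1$. Stability gives
$$f(C)=f(C\sqcup D_{11}\sqcup D_{22})=f(C\sqcup D_{12}\sqcup D_{21}).$$
By (N1), $D_{12}$ is neutral, and by invariance so is $D$.

(b) Let $\lambda(\bar a)$ be the type of $U_n(N_{\bar a},\bar a)$, which is neutral. The instance $U_{n+1}(N_{\bar a},\bar a)$ is a neutral $n$-twin of it, so it too has type $\lambda(\bar a)$. It consists of $\mathrm{St}(D,\bar a)$ with $U_n(N_{\bar a},\bar b)$ glued at each port $\bar b$.

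The stars of $U_n(N_{\bar a},\bar b)$ have their roots within distance $n$ of $\bar a$, so they are stars of $D$. Likewise the stars of $U_n(N_{\bar b},\bar b)$ are stars of $D$. These two instances are therefore neutral $n$-twins, and both have type $\lambda(\bar b)$. Thus $\lambda$ is consistent. ∎

### A.5 Proof of Theorem 1

Lemma 8 gives (1) ⇒ (2) and (3) ⇒ (2), and Lemma 9 gives (4) ⇒ (2). Over databases, (1) implies (3) and (4).

We prove (2) ⇒ (1) by induction on $m$. For $m=0$ the schema is empty and there is nothing to show. Let $m\ge1$. Since $m(m+1)/2-m=(m-1)m/2$, Lemma 10 and the induction hypothesis show that $f$ satisfies (H).

*Neutrality is FO-definable.* By Lemmas 12 and 13, with $n=r$ and $N_{\bar a}=D$, an instance $D$ is neutral iff it has a consistent labeling. Let $\mathsf{Cons}$ be an FO sentence saying that

- exactly the guarded tuples carry labels, each a single neutral type;
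- if $\bar a$ carries $s$, then $\theta_s$ holds in the labeled star of $\bar a$.

On $\mathcal K$, this sentence expresses consistency.

We claim that every instance, finite or not, has at most one labeling satisfying $\mathsf{Cons}$. Given two such labelings $\lambda,\lambda'$, let $\Pi$ be the set of all pairs $(\lambda(\bar a),\lambda'(\bar a))$. By Lemma 11(b,c), each pair in $\Pi$ has the form $(Z\langle\mu\rangle,Z\langle\mu'\rangle)$, where $Z$ is a finite star and all pairs $(\mu(\bar b),\mu'(\bar b))$ lie in $\Pi$. By induction on $n$, each pair in $\Pi$ is therefore the pair of types of two $n$-twins in $\mathcal K$. These types are neutral, so Lemma 12 shows that they are equal.

By Beth's definability theorem, the label predicates have explicit FO definitions in the models of $\mathsf{Cons}$. Substituting them into $\mathsf{Cons}$ gives a sentence that holds iff some labeling satisfies $\mathsf{Cons}$. On $\mathcal K$, it defines neutrality.

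*From neutrality to $f$.* Choose a representative $J$ of each of the finitely many types of $0$-pointed instances. The query $D\mapsto f(D\sqcup J)$ is invariant and compositional. It is also $(k,r)$-stable, as one sees by adding $J$ to $L_1$. By the previous step, its class of neutral instances, $\{D\mid D\sqcup J\equiv J\}$, is FO-definable.

Suppose $D$ and $D'$ belong to the same classes of this form. Taking $J\equiv D$ and using $D\sqcup D\equiv D$, we get $D'\sqcup D\equiv D$. Symmetrically, $D\sqcup D'\equiv D'$. Hence $f(D)=f(D')$, and $f$ is a Boolean combination of these finitely many classes. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 2

We use the standard model-checking parity game for $\varphi$ in negation normal form. A position is a subformula with values for its free variables, and a player who cannot move loses. At a relational literal, the player who needs the fact may move to a dead end of the opponent if the fact is present.

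Each move is of one of two kinds. A *static* move does not depend on the instance and introduces no new element. Every other move is *contributed by a fact* that contains all elements of both of its positions.

In a $j$-pointed instance, the *boundary* consists of the positions whose elements all belong to the root. There are $O(|\varphi|(j+1)^w)$ of them. A *plan* for a player $\sigma$ is a subgraph $H$ of the game such that

1. every position of the opponent in $H$ has all its moves in $H$;
2. every non-boundary position of $\sigma$ in $H$ has a move in $H$;
3. every infinite path in $H$ that avoids the boundary is won by $\sigma$.

The *summary* of $H$ records $\sigma$, the boundary positions in $H$, and which of them have a move in $H$. It also records all triples $(u,c,v)$ such that $H$ has a path of positive length from the boundary position $u$ to the boundary position $v$, with no boundary position in between and with largest priority $c$. A *profile* is the class of pointed instances that have a plan with a given summary. The bound on the number of profiles follows.

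For (P1), let $H$ be the reachable part of a positional winning strategy of the winner $\sigma$. Let $H'$ be a plan with the same summary in another instance. It contains the initial position, and $\sigma$ is never stuck in it. An infinite path of $H'$ that eventually avoids the boundary is won by condition 3. Any other infinite path has a suffix that corresponds, segment by segment, to a path of $H$ with the same largest priorities. So $\sigma$ wins in the other instance as well.

For (P2), let $H$ be a plan witnessing $p$. Call a position *central* if its elements belong to $C$, to $\bar c$ or to the gluing tuples. Let $H_x$ consist of the positions and moves of $H$ that belong to the game on the pointed instance $A_x$. A non-boundary position of $A_x$ has the same moves there as in the whole instance, so $H_x$ is a plan. Let $p_x$ be the profile given by its summary.

Suppose each $B_x$ has a plan $H'_x$ with the same summary. Form $H'$ from all the $H'_x$, the central positions of $H$, and the moves of $H$ between them that are static or contributed by $C$. Then $H$ and $H'$ have the same central positions, and the same ones among these have a move. This gives conditions 1 and 2.

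In either graph, a path between consecutive central positions is a single retained move or a boundary-to-boundary path inside one glued piece. So it has a counterpart in the other graph with the same ends and the same largest priority. Hence the summaries agree. An infinite path of $H'$ that avoids the boundary either visits central positions infinitely often, and then has a suffix with a counterpart in $H$, or eventually stays in one $H'_x$ off its boundary. This gives condition 3. ∎

### B.2 Proof of Theorem 3

The implication (2) ⇒ (1) follows from Theorem 1, (G1) and Lemma 2.

Conversely, let $\varphi$ be FO-rewritable. Let $M$ bound the number of profiles for each root length up to $k+w$, and put $n=wM^4$. We show that $\varphi$ is $(k,2n+2)$-stable, which suffices by the bound in Lemma 2.

Fix a wall of thickness $2n+2$ whose parameter set $P$, of size at most $k$, is listed by $\bar p$. Let $\Gamma$ decode over $\bar p$, with $G_0=X$, and put $f=\varphi\circ\Gamma$. By Lemma 8, there is an $r$ such that $\varphi$ is $(k',r)$-stable for all $k'$. By Lemma 10, the same holds for $f$ and its derived queries. By Theorem 1, they are all FO-rewritable. So $f$ satisfies (H) with $m=w$, although we have no bound on $r$.

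**Claim.** *For $f$, neutral $n$-twins have the same type.*

For a pointed code $(A,\bar a)$, write $A^\circ=(\Gamma_0(A),\bar p\bar a)$. Decoding commutes with gluing. Let $\Sigma_i$ be the set of quadruples of profiles $(p_1,p_2,p_3,p_4)$ for which there are $i$-twins $A,B$ with $A^\circ\in p_1\cap p_2$ and $B^\circ\in p_3\cap p_4$. Then $\Sigma_0\supseteq\Sigma_1\supseteq\cdots$ and $|\Sigma_0|\le n$.

Suppose $\Sigma_i=\Sigma_{i+1}$, and take $(i+1)$-twins witnessing some quadruple. Four applications of (P2) assign a quadruple from $\Sigma_i$ to each port of their top star. Replace the $i$-twins at each port by $(i+1)$-twins witnessing that port's quadruple. We obtain $(i+2)$-twins witnessing the original quadruple. So $\Sigma_{i+1}=\Sigma_{i+2}$, and consequently $\Sigma_n\subseteq\Sigma_i$ for every $i$.

Now let $A,B$ be neutral $n$-twins and $C$ a context. By (P1) and (P2), the value $f(C[A]\sqcup B)$ is secured by one profile of $A^\circ$ and one of $B^\circ$. The same holds for $f(C[B]\sqcup A)$. These four profiles form a quadruple in $\Sigma_n\subseteq\Sigma_r$, witnessed by $r$-twins $A',B'$. By neutrality and Lemma 12,
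$$f(C[A])=f(C[A]\sqcup B)=f(C[A']\sqcup B')=f(C[B']\sqcup A')=f(C[B]\sqcup A)=f(C[B]).$$
This proves the claim.

Let $\widehat D_{ij}$ be the code of $D_{ij}$. The codes $\widehat D_{11}$ and $\widehat D_{22}$ are neutral for $f$, since their decodings duplicate parts of $G_0$.

Consider a guarded tuple of $\widehat D_{12}$. The heights of the elements within distance $n$ of it differ by at most $2n+1$, so they do not include both $0$ and $2n+2$. If they omit $2n+2$, these elements occur in the same facts as in $\widehat D_{11}$. If they omit $0$, they occur in the same facts as in $\widehat D_{22}$. By the claim and Lemma 13, $\widehat D_{12}$ is neutral. So is $\widehat D_{21}$, by symmetry.

The instances $X$ and $Y$ have the same facts inside $P$. Therefore
$$\varphi(X)=f(\emptyset)=f(\widehat D_{12}\sqcup\widehat D_{21})=\varphi(X\oplus_PY).$$
Exchanging $R_1$ and $R_2$ gives $\varphi(Y)=\varphi(X\oplus_PY)$ as well. ∎

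### B.3 Proof of Lemma 4

We use variables $z_1,\dots,z_k$ for the parameters, some of which may be unused, and $e_1,e_2$ as names of the sheets. The sentence asserts that a fresh relation contains a tuple of distinct values for these variables satisfying the conditions below. Every other relation symbol and every fixpoint variable takes these $k+2$ variables as extra arguments. This keeps all formulas guarded, and we suppress the extra arguments.

Five copies of the schema describe $W,L_1,L_2,R_1,R_2$, and $\ell$ unary predicates give the heights in binary. The three wall conditions are guarded universal statements of polynomial size.

For each symbol $S$, introduce $S^X(u,v,\bar x)$. Guarded axioms state that it holds iff $u,v\in\{e_1,e_2\}$ and $S(\bar x)$ belongs to sheet $v$ of $X$. The argument $u$ serves only as a guard. We treat the guard $x=x$ in the same way, as a unary symbol for the active domain.

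Translate $\varphi$ by giving each subformula and each fixpoint variable an argument $u$ for the current sheet. The translation leaves equalities unchanged and commutes with Boolean connectives and fixpoints. It sends $\exists\bar y\,(S(\bar x,\bar y)\wedge\psi)$ to
$$\exists v\bar y\,\bigl(S^X(u,v,\bar x,\bar y)\wedge(u=v\vee\bar x\subseteq\{z_1,\dots,z_k\})\wedge\psi^X(v)\bigr).$$
Universal quantifiers are dual. Relational atoms are the case in which $\bar y$ is empty and $\psi$ is true.

Every fact of $X$ lies in one sheet, and the sheets share only parameters. By induction on formulas and fixpoint stages, $\psi^X(e_i,\bar a)$ holds iff $\psi$ holds in $X$ of the copy of $\bar a$ in sheet $i$.

Define $\varphi^Y$ likewise, and add the condition $\neg(\varphi^X(e_1)\leftrightarrow\varphi^Y(e_1))$. Every model of the resulting sentence describes a wall that refutes stability, and every such wall yields a model. Both directions preserve finiteness. ∎

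## C Proofs for Section 5

### C.1 Proof of Lemma 7

First relativize $\varphi$ to the active domain of its schema, so that it ignores additional relations. We use two results of Bárány et al. [2015]. An instance is *acyclic* if it has a tree decomposition with guarded bags.

- **(T1)** One can compute in exponential time a GFP sentence $\eta$ of polynomial width, over the schema extended by one symbol $G$ of polynomial arity. It agrees with $\varphi$ on all acyclic instances, and on all instances in which $G$ holds of every tuple over the active domain.
- **(T2)** For some $k$, the sentence $\varphi$ is preserved by guarded negation bisimulations of width $k$. Such a bisimulation is a non-empty relation between the guarded tuples of two instances. For each related pair and each set of at most $k$ elements on either side, there must be a partial homomorphism from that set to the other side that agrees with the pair and maps guarded tuples to related tuples.

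By (T1), $\varphi$ is the composition of $\eta$ with the interpretation that fills $G$. For the converse, let $D$ be an instance over the extended schema, of arity at most $m$, and put $N=k+m$. We construct an FO-interpretable cover $D^+$ with $\varphi(D^+)=\eta(D)$.

**Terms and chains.** Fix more than $(m+1)^{N+2}$ colors. We define terms and chains of each depth $n\le N$.

- A term of depth $0$ is a pair $(a,c)$ of an element of $D$ and a color.
- A term of depth $n+1$ is a triple $(a,c,\tau)$, where $\tau$ is a chain of depth $n$ in which the color $c$ occurs nowhere, $a\notin\pi(\tau)$, and $\pi(\tau)\cup\{a\}$ is guarded in $D$. Here $\pi$ takes first components.
- The *truncation* $t^-$ of a term of positive depth deletes its innermost level. For terms of equal positive depth, $s$ is a *parent* of $(a,c,\tau)$ if $s^-$ belongs to $\tau$.
- A *chain* of depth $n$ is a possibly empty sequence of terms of depth $n$ whose $\pi$-images are distinct and form a guarded set. If $n>0$, each member must be a parent of all later members.

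Truncation preserves terms and chains, and subsequences of chains are chains.

Let $D^+$ contain $S(\bar t)$ whenever the entries of $\bar t$ belong to one chain of depth $N$ and $S(\pi(\bar t))\in D$. A term is a bounded tuple of elements together with one of finitely many tags, so $D\mapsto D^+$ is an FO interpretation.

Moreover, $D^+$ covers $D$. If a fact of $D$ contains $\pi(\tau)$ and a further element $a$, we can extend the chain $\tau$ by $(a,c,\tau^-)$ for an unused color $c$. Repeating this lifts the fact.

**Claim.** *Let $E$ be any cover of $D$, and let $Q$ be a set of at most $n$ terms of depth $n$. There is a map $g$ from $Q$ to $E$ that commutes with the projections and sends each chain within $Q$ to a guarded set.*

We use induction on $n$; the case of empty $Q$ is trivial. Suppose $1\le j\le n$ and $t_{i+1}$ is a parent of $t_i$ for all $i<j$. Then the $j$-fold truncation of $t_j$ occurs strictly inside $t_0$, so their colors differ. Hence the parent relation on $Q$ has no cycle, and some $t=(a,c,\tau)$ in $Q$ is a parent of no member of $Q$.

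Apply the induction hypothesis to $Q'=\{s^-\mid s\in Q,\ s\ne t\}$, obtaining $g'$. Put $g(s)=g'(s^-)$ for $s\ne t$. The members of $\tau$ in $Q'$ form a chain, so their $g'$-image is guarded. By lifting, this image extends to a guarded set containing an element over $a$. Let $g(t)$ be that element.

A chain within $Q$ that avoids $t$ truncates to a chain within $Q'$. A chain that contains $t$ ends with $t$, so its other members truncate into $\tau$ and $Q'$. In both cases its image is guarded. This proves the claim. By the lifting property, $g$ also preserves facts.

**Conclusion.** Let $D^*$ be the guarded unraveling of $D$, a possibly infinite acyclic cover. Lifting bag by bag gives a homomorphism from $D^*$ to any cover of $D$ that commutes with the projections. It can be chosen to send a given guarded tuple to any guarded tuple with the same projection.

Relate guarded tuples of $D^+$ and $D^*$ when they have the same projection. The homomorphisms just described give the condition of (T2) from $D^*$ to $D^+$. In the other direction, apply the claim with $E=D^*$ to the given tuple together with the $k$ given elements. Then compose with a homomorphism $D^*\to D^*$ that moves the image of the tuple to its partner.

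For non-empty $D$, (T2), (T1) and (G1) now give
$$\varphi(D^+)=\varphi(D^*)=\eta(D^*)=\eta(D).$$
For empty $D$, all three instances are empty. ∎
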